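\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sampling at a Vanishing Acceptance Rate: What the No-U-Turn Sampler Can Gain over Hamiltonian Monte Carlo on Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The No-U-Turn Sampler (NUTS) sets its step size by steering an acceptance statistic to a constant such as 0.6, as one would for Hamiltonian Monte Carlo (HMC). But NUTS does not accept or reject a single proposal, so we ask how small this statistic can become before NUTS stops working. We study chains started in equilibrium, with a fixed stable step size and no divergence threshold. Cost is the number of gradients needed to reach a fixed effective sample size for the first two moments along every principal axis.

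We find a sharp threshold on a family of $D$-dimensional Gaussians that includes overparameterized regression posteriors, with condition number $\kappa\to\infty$ and $\kappa=O(\sqrt D)$. At non-resonant step sizes of order $(\log\kappa/D)^{1/4}$ the statistic decays like $\kappa^{-\alpha}$. NUTS keeps a constant effective sample size per iteration if $\alpha<1/4$, and freezes if $\alpha>1/4$. When $\kappa$ is a power of $D$, its optimal cost is of order $\sqrt\kappa\,(D/\log D)^{1/4}$, against $\sqrt\kappa\,D^{1/4}$ for the best-tuned HMC. Non-resonant step sizes attain this order only if the statistic tends to zero. The gain is the largest possible: on no Gaussian can a reversible choice of a state from a leapfrog trajectory improve on HMC by more than a constant times the fourth root of the logarithm of HMC's cost. If the squared gradient norm must also be estimated, multinomial NUTS keeps the gain and the original slice version loses it.
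\end{abstract}

\section{Introduction}

Much of the practical theory of Markov chain Monte Carlo is summarized by a few optimal acceptance rates. For Hamiltonian Monte Carlo (HMC) on high-dimensional product targets the rate is 0.651 (Beskos et al., 2013). It balances the cost of small leapfrog steps against the loss of a whole trajectory whenever its endpoint is rejected.

The No-U-Turn Sampler (NUTS) of Hoffman and Gelman (2011) is tuned in the same way. It averages the probabilities with which HMC would have accepted the states of the last doubling, and adjusts the step size $\epsilon$ until this average equals a target $\delta$. The authors' experiments suggested $\delta=0.6$. Yet the trade-off behind 0.651 does not obviously apply. NUTS chooses among all the states of a trajectory, and a long trajectory may contain many acceptable states even when almost all of its states are bad. How low can $\delta$ go, and how much can be gained by lowering it?

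There are earlier hints of a gain. Neal (1994) found that accepting or rejecting windows of states roughly halved the cost of HMC on Gaussian targets. He tentatively fitted a cost of $D^{7/32}$ in place of $D^{1/4}$ and called for a theoretical analysis. Hoffman and Gelman speculated that a similar effect helps NUTS. The mixing bounds for NUTS on Gaussians (Bou-Rabee and Oberd\"orster, 2024; Oberd\"orster, 2025; Gruffaz et al., 2026) do not address it. They take $\epsilon$ small enough to control the energy error, and in favorable cases they match the scaling of HMC up to logarithms. For general multiple-proposal methods, Pozza and Zanella (2024) show that extra proposals cannot pay for themselves on a serial machine if each costs a fresh evaluation. The intermediate states of a trajectory, however, have already been paid for.

This paper analyzes NUTS when its energy errors diverge. For a family of Gaussians with condition number $\kappa$, and for step sizes that avoid the known resonance of the U-turn test, we show that NUTS breaks down at $\delta=\kappa^{-1/4+o(1)}$ (Theorem~\ref{thm:threshold}). Before that point it beats every tuning of HMC by an unbounded factor. A lower bound valid for all Gaussians (Theorem~\ref{thm:lower}) shows that, when $\kappa$ is a power of $D$, no reversible rule for selecting a state from a trajectory does better by more than a constant. In this regime the optimal $\delta$ tends to zero, and the slice and multinomial versions of NUTS can differ in cost by an unbounded factor (Corollary~\ref{cor:main}).

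\section{Hamiltonian Monte Carlo and NUTS}
\label{sec:background}

Let the target have a continuously differentiable log-density $\cL$ on $\mathbb R^D$. For a state $w=(\theta,r)$ put $H(w)=-\cL(\theta)+\frac12r\cdot r$ and $p(w)\propto e^{-H(w)}$. Let $\Phi$ be the volume-preserving leapfrog map with a fixed step size $\epsilon$, and write $w_n=\Phi^n(w_0)$ and $H_n=H(w_n)$. All chains start in equilibrium, so $w_0\sim p$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A \emph{trajectory sampler} draws $r\sim\N(0,I)$, chooses an integer $\hat n$ with probabilities $T_n(w_0)$, and moves to the position of $w_{\hat n}$. It uses at least $\max\{1,|\hat n|\}$ gradients and obeys detailed balance:
\begin{equation}
\label{eq:db}
p(w)\,T_n(w)=p(\Phi^nw)\,T_{-n}(\Phi^nw).
\end{equation}
The chain of positions is then reversible. HMC is a trajectory sampler once its number of steps $L$ is given a random sign, which does not change the chain. By HMC we always mean a single Metropolis test, with $L$ either fixed or drawn independently of the state. Windowed HMC is another trajectory sampler.

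NUTS doubles its trajectory in random directions. It stops at a maximum depth, or when the end states of the tree or of a balanced subtree satisfy
\begin{equation}
\label{eq:uturn}
(\theta^+-\theta^-)\cdot r^-<0\quad\text{or}\quad(\theta^+-\theta^-)\cdot r^+<0.
\end{equation}
If this happens within the newest half, that half is discarded. We call what remains the final tree.

Each leaf has a weight $W_k$. In the original \emph{slice} version, $W_k=\I[u\le e^{-H_k}]$ with $u$ uniform on $[0,e^{-H_0}]$. In the \emph{multinomial} version (Betancourt, 2017), $W_k=e^{-H_k}$. After each retained doubling, both versions propose a leaf of the new half in proportion to its weight. They move there with probability $\min\{1,W^{\rm new}/W^{\rm old}\}$, where $W^{\rm new}$ and $W^{\rm old}$ are the total weights of the two halves. Otherwise we say that the move is \emph{refused}. We set the divergence threshold $\Delta_{\max}$ to infinity.

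A given final tree is equally likely to be built from any of its leaves. Hence, given the tree (and $u$), the initial leaf is distributed in proportion to the weights (Hoffman and Gelman, 2011, Section~3.1). If leaves $k$ and $l$ are separated at a node whose halves have weights $W$ and $W'$, the move from $k$ to $l$ has probability $W_l/\max\{W,W'\}$ times the probability that all later moves are refused. The second factor is symmetric in $k$ and $l$, so both versions satisfy \eqref{eq:db}.

The \emph{acceptance statistic} $h$ is the expected average of $\min\{1,e^{H_0-H_n}\}$ over the states of the last doubling. Dual averaging aims at $h=\delta$. We study the sampler after $\epsilon$ has been fixed.

\paragraph{Measuring cost:}
Let the target be a centered Gaussian whose precision matrix $A$ has eigenvalues $\omega_1^2\le\dots\le\omega_D^2$. We work in its eigenbasis and write $x_d=\omega_d\theta_d$. Step sizes are always \emph{stable}, meaning $\epsilon\omega_D<2$. The effective sample size of a run $\theta^1,\dots,\theta^M$ is
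\[
\textstyle\ESS_M(f)=\V[f]\big/\V\big[\frac1M\sum_{m=1}^Mf(\theta^m)\big].
\]
Like Hoffman and Gelman we monitor first and second moments, here $\cF=\{x_d,x_d^2:d\le D\}$. Let $G$ be the root mean square number of gradients per iteration, and define
\[
\Cost=\inf\{MG:\ \ESS_M(f)\ge4\text{ for all }f\in\cF\}.
\]
We define $\Cost^+$ in the same way, with $|\nabla\cL|^2$ added to $\cF$. The root mean square is needed for our lower bounds. For HMC with fixed or uniform $L$, and for NUTS at the step sizes of Theorem~\ref{thm:threshold}, it is comparable to the mean. The natural unit of cost is the condition number of Langmore et al.\ (2019),
\[
K=(\tr A^2)^{1/4}/\omega_1.
\]

\section{Doing Without a Single Accept/Reject Step}

We first give two inequalities that do not require a Gaussian target. We then specialize to Gaussians, bound the gain available to any trajectory sampler, and find a condition under which NUTS is unaffected by large energy errors.

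\subsection{Two Entropy Bounds}

By Pinsker's inequality, the squared rejection probability of HMC is at most half its mean energy error. NUTS has a similar budget, but shares it among all of its doublings.

\begin{proposition}
\label{prop:budget}
For any target and step size, condition on the final tree and let $J$ be its height. Let $\tau_j$ be the probability that the $j$th move is refused. Let $\bar\Delta$ be the average of $H$ over the leaves minus the expected value of $H$ at the initial leaf. Then $\sum_{j\le J}\tau_j^2\le2\bar\Delta$ for multinomial NUTS, and $\sum_{j\le J}\tau_j^2\le4(\bar\Delta+1)$ for slice NUTS.
\end{proposition}

\begin{proof}
In the slice case, first condition on $u$ as well. Consider the height-$j$ subtree that contains the initial leaf $k$, and let $p_j$ be the share of its weight in its left half. Given this subtree, the $j$th move is refused with probability $|2p_j-1|$. Let $\KL$ be the relative entropy of the normalized weights with respect to the uniform distribution on the leaves. The chain rule and Pinsker's inequality give
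\[
\KL=\sum_j\E\big[p_j\log(2p_j)+(1-p_j)\log(2-2p_j)\big]\ge\frac12\sum_j\big(\E|2p_j-1|\big)^2.
\]
Scale $V_l\propto e^{-H_l}$ to have average one, so that $\log V_l$ has nonpositive average. In the multinomial case $\KL=\E\log V_k\le\bar\Delta$.

In the slice case, scale $u$ in the same way and let $s(u)$ be the fraction of leaves with $V_l\ge u$. Then $\KL=-\log s(u)$, and $s$ is also the density of $u$. Comparing it with the density $(1+u)^{-2}$ gives
\[
\E[-\log s(u)]\le2\E\log(1+u)\le2\E\log V_k+2\E[1/V_k]\le2\bar\Delta+2.
\]
Averaging over $u$ and using Jensen's inequality finishes the proof.
\end{proof}

Mean energy errors typically grow like $D\epsilon^4$, so this suggests that a tree of height $J$ can afford steps $J^{1/4}$ times larger than HMC can. It is only a suggestion, because the refusals might all occur at the last doublings, which matter most. The next bound points to the same factor from the other side.

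\begin{proposition}
\label{prop:cosh}
Suppose the target has independent coordinates. Let $\Delta_d$ be the change in the energy of coordinate $d$ between $w_0$ and $w_{\hat n}$. Every trajectory sampler satisfies
\begin{equation}
\label{eq:cosh}
\textstyle\sum_d\E\log\cosh(\Delta_d/2)\le\Lambda
\end{equation}
with $\Lambda=\log(9G)$. HMC satisfies it with $\Lambda=1$.
\end{proposition}

\begin{proof}
Let $\Delta_{d,n}$ be the change after $n$ steps. These variables are independent across $d$, and $\E e^{-\Delta_{d,n}}=1$ by volume preservation. By \eqref{eq:db}, $T_n\le\min\{1,e^{H_0-H_n}\}\le\prod_de^{-\Delta_{d,n}/2}$. Therefore
\[
\E\Big[\I[\hat n=n]\prod_d\cosh(\Delta_{d,n}/2)\Big]\le\prod_d\E\,\frac{1+e^{-\Delta_{d,n}}}2=1.
\]
By Jensen's inequality given $\hat n$, the left side of \eqref{eq:cosh} is at most the Shannon entropy of $\hat n$. Comparison with the law proportional to $e^{-|n|/G}$ bounds this entropy by $1+\log(1+2G)\le\log(9G)$. For HMC, condition on the signed value of $L$. If the acceptance probability is $\alpha$, the same argument gives the bound $\alpha\log(1/\alpha)\le1$.
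\end{proof}

\subsection{The Largest Possible Gain on a Gaussian}

For a Gaussian target, the leapfrog map is a rotation in suitable complex coordinates. Define $\phi_d\in(0,\pi)$ by $\sin(\phi_d/2)=\epsilon\omega_d/2$, and put
\[
a_d=\frac{\epsilon^2\omega_d^2}4,\qquad\beta_d=\frac{a_d}{2-a_d},\qquad z_d=\frac{x_d}{\sqrt{1+\beta_d}}+\frac{i\,r_d}{\sqrt{1-\beta_d}}.
\]
One step sends $(x_d,r_d)$ to $(x_d\cos\phi_d+\epsilon\omega_dr_d,\ r_d\cos\phi_d-\epsilon\omega_d(1-a_d)x_d)$, that is, $z_d\mapsto e^{-i\phi_d}z_d$. The energy of coordinate $d$ is
\begin{equation}
\label{eq:energy}
\tfrac12|z_d|^2+\tfrac12\beta_d\re z_d^2=\tfrac12(1-\beta_d)|z_d|^2+\tfrac12a_dx_d^2.
\end{equation}
Let primes denote values at $w_{\hat n}$. Then $\Delta_d=a_d(x_d'^2-x_d^2)/2$, and so
\begin{equation}
\label{eq:Q}
\textstyle H'-H=Q'-Q,\qquad Q=\frac12\sum_da_dx_d^2=\frac{\epsilon^2}8|\nabla\cL|^2.
\end{equation}
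Also $x_d'=x_d\cos\hat n\phi_d+\epsilon\omega_dr_d\sin(\hat n\phi_d)/\sin\phi_d$. The inequality $|\sin n\psi|\le|n\sin\psi|$ gives
\begin{equation}
\label{eq:speed}
|x_d'-x_d|\le|\hat n|\,\epsilon\omega_d\,(|x_d|+|r_d|).
\end{equation}

\begin{theorem}
\label{thm:lower}
The following hold for every Gaussian target, with absolute constants.
\begin{enumerate}
\item[(a)] HMC has $\Cost\ge cK$ for every stable $\epsilon$ and every law of $L$. Some choice of $\epsilon$, with a uniformly distributed $L$, has $\Cost\le CK$.
\item[(b)] Every trajectory sampler with a stable $\epsilon$ has $\Cost\ge cK/(\log9K)^{1/4}$. If $\Cost\le BK/(\log9K)^{1/4}\le K$, then $\epsilon^4\tr A^2/\log(9K)$ lies between two positive constants that depend only on $B$.
\item[(c)] Slice NUTS has $\Cost^+\ge cK$ for every stable $\epsilon$.
\end{enumerate}
\end{theorem}

Part (a) is a baseline. It restates in our cost measure the scaling identified by Langmore et al.\ (2019) and Apers et al.\ (2022).

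\begin{proof}
Suppose $\ESS_M(f)\ge4$ for all $f\in\cF$. Let $\tilde x_d$ be $x_d$ clipped at a large absolute constant. Lemma~\ref{lem:slow} in the appendix shows that $M\,\E(g'-g)^2\ge c$ for $g=\tilde x_d$ and for $g=\tilde x_d^2$.

Take $g=\tilde x_1$. Since $g$ is bounded, $(g'-g)^2\le C|x_1'-x_1|^{3/2}$. By \eqref{eq:speed} and H\"older's inequality with exponents $4/3$ and $4$,
\begin{equation}
\label{eq:M1}
M\ge c\,(G\epsilon\omega_1)^{-3/2}.
\end{equation}

Next take $g=\tilde x_d^2$, and put $y=x_d'^2-x_d^2$. Since $t^{-2}\log\cosh t$ decreases on $(0,\infty)$ and $a_d<1$,
\[
a_d^2(g'-g)^2\le Ca_d^2\min\{y^2,1\}\le Ca_d^2\log\cosh(y/4)\le C\log\cosh(\Delta_d/2).
\]
Let $U=\sum_da_d^2=\epsilon^4\tr A^2/16$. Summing over $d$ gives, for any $\Lambda$ that satisfies \eqref{eq:cosh},
\begin{equation}
\label{eq:M2}
M\ge c\max\{1,U/\Lambda\}.
\end{equation}
Multiply the $2/3$ power of \eqref{eq:M1} by the $1/3$ power of \eqref{eq:M2}. As $1/(\epsilon\omega_1)=K/(2U^{1/4})$,
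\begin{equation}
\label{eq:master}
MG\ge cK\Lambda^{-1/4}\max\big\{(U/\Lambda)^{-1/4},(U/\Lambda)^{1/12}\big\}.
\end{equation}
The maximum is at least one. Taking $\Lambda=1$ gives the lower bound in (a); the upper bound is proved in the appendix. For (b) we may assume $\Cost\le K$. Then $G\le K$, and both claims follow from \eqref{eq:master} with $\Lambda=\log(9K)$.

For (c), slice NUTS preserves the joint law of $(w,u)$. Thus $-H-\log u$ and $-H'-\log u$ are both standard exponential, and \eqref{eq:Q} gives
\begin{equation}
\label{eq:slice}
\E(Q'-Q)^2\le4,\qquad\text{whereas}\qquad\V[Q]=U/2.
\end{equation}
By Lemma~\ref{lem:slow}, $\ESS_M(Q)\ge4$ forces \eqref{eq:M2} with $\Lambda=1$, and hence \eqref{eq:master} with $\Lambda=1$.
\end{proof}

\subsection{NUTS with Large Energy Errors}

To see whether NUTS collects the gain allowed by Theorem~\ref{thm:lower}(b), we need the joint law of the energies along a trajectory, far into its tails. This law is exactly a mixture of Gaussian processes. Define
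\[
Y=-\frac12\sum_d\beta_d\re z_d^2,\qquad\gamma_d=\frac{\beta_d^2}{1-\beta_d^2}=\frac{\epsilon^4\omega_d^4}{64(1-a_d)},\qquad\sigma^2=\sum_d\gamma_d,
\]
and put $Y_n=Y(w_n)$. By \eqref{eq:energy}, $H_0-H_n=Y_n-Y_0$, so the $Y_n$ serve as log-weights.

\begin{lemma}
\label{lem:mixture}
Let $\xi_1,\dots,\xi_D$ be independent standard normals. Given $\xi$, let $(X_n)$ be a centered stationary Gaussian sequence with covariance
\[
\textstyle\Gamma(n)=\sum_d\gamma_d\xi_d^2\cos(2n\phi_d),
\]
and let $v=\Gamma(0)$. Then $(Y_n)$ has the law of $(X_n+\Gamma(n))$. Equivalently, given $\xi$, its law is that of $X$ tilted by $e^{X_0-v/2}$.
\end{lemma}

\begin{proof}
Let $\mu$ be the $\Phi$-invariant law under which all the $\re z_d$ and $\im z_d$ are independent standard normals. By \eqref{eq:energy}, $p$ is $\mu$ tilted by $e^Y$.

Under $\mu$, the variable $-z_d^2/2$ has the law of $\tilde\xi_d\zeta_d$, where $\tilde\xi_d$ is a real standard normal and $\zeta_d$ is an independent copy of $z_d$. Indeed, both laws are rotation invariant, and both real parts are products of two independent standard normals. So under $\mu$ we may write $Y_n=\sum_d\beta_d\tilde\xi_d\re(e^{-2in\phi_d}\zeta_d)$. Given $\tilde\xi$, this is Gaussian with covariance $\sum_d\beta_d^2\tilde\xi_d^2\cos(2n\phi_d)$.

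Tilting by $e^{Y_0}$ shifts the conditional mean by this covariance. It also multiplies the density of $\tilde\xi$ by $\exp\{\frac12\sum_d\beta_d^2\tilde\xi_d^2\}$, which gives $\tilde\xi_d$ variance $1/(1-\beta_d^2)$.
\end{proof}

In particular $\sigma^2$ is the mean energy error along a long trajectory. When it is large, the initial state has $Y_0\approx\sigma^2$, about $\sigma$ standard deviations above a typical state. NUTS must find other states that are equally exceptional. The next lemma says when such states are plentiful and evenly spread. Its proof is a truncated second moment argument, of the kind used for the random energy model of Derrida (1981) and for importance sampling by Chatterjee and Diaconis (2018).

\begin{lemma}
\label{lem:levels}
Let $\eta\in(0,1)$ and $R>1$. Let $X$ be a centered stationary Gaussian sequence with variance $0<v\le(2-\eta)\log R$, whose correlations satisfy $\frac1N\sum_{|n|<N}\rho_n^2\le1/R$. For any complex numbers $|g_n|\le1$,
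\[
\int\E\Big|\frac1N\sum_{n=1}^Ng_n\big(\I[X_n>s]-\Pr(X_0>s)\big)\Big|\,e^{s-v/2}\,ds\le CR^{-c},
\]
where $c$ and $C$ depend only on $\eta$.
\end{lemma}

\begin{proof}
The integrand is at most twice $\Pr(X_0>s)e^{s-v/2}$, which is the density of $v+X_0-E$ for an independent standard exponential $E$. Put $\ell=\frac\eta4\log R$. The range $|s-v|>\ell$ therefore contributes at most $4e^{-\ell^2/(8v)}+2e^{-\ell/2}\le CR^{-c}$.

For the remaining $s$, put $y=s-v/2$. Then $y\le(1-\eta/4)\log R$ and $y\le s^2/(2v)$. By the normal comparison identity (Leadbetter et al., 1983, Chapter~4), two of the indicators at lag $n$ have covariance
\[
\mathrm{Cov}_n=\int_0^{\rho_n}\frac{\exp\{-s^2/(v(1+t))\}}{2\pi\sqrt{1-t^2}}\,dt.
\]
Consequently
\[
e^{2y}|\mathrm{Cov}_n|\le|\rho_n|\exp\Big\{\frac{2y|\rho_n|}{1+|\rho_n|}\Big\}\le e^2|\rho_n|+\rho_n^2R^{1-\eta/4}\log R,
\]
where the two terms cover the cases $|\rho_n|\le1/\log R$ and $|\rho_n|>1/\log R$. Summing over lags, the square of the integrand is at most $e^2\sqrt{2/R}+R^{-\eta/4}\log R$. The range of integration has length $2\ell$, and the claim follows.
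\end{proof}

We apply this to the \emph{depth-$J$ move}, which is NUTS run for exactly $J$ doublings with the test \eqref{eq:uturn} ignored. Put $N=2^{J-1}$. If there were no energy error, this move would go from a uniform leaf of one half of the tree to a uniform leaf of the other. Call the resulting law of $\hat n$ the ideal law $q$. It is symmetric, with characteristic function
\begin{equation}
\label{eq:qhat}
\hat q(\psi)=\cos(N\psi)\Big(\frac{\sin(N\psi/2)}{N\sin(\psi/2)}\Big)^2.
\end{equation}
We measure the effective number $R$ of independent energies in half a trajectory by
\begin{equation}
\label{eq:R}
\frac1R=\frac1N\sum_{|n|<N}\bar\rho(n)^2+\frac1{\sigma^4}\sum_d\gamma_d^2,\qquad\bar\rho(n)=\frac1{\sigma^2}\sum_d\gamma_d\cos(2n\phi_d).
\end{equation}

\begin{theorem}
\label{thm:equi}
Consider any Gaussian target, stable step size and depth $J$ with $\sigma^2\le(2-\eta)\log R$, where $\eta\in(0,1)$. Both versions of the depth-$J$ move satisfy
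\begin{equation}
\label{eq:equi}
\sup_\psi\ \E\,\big|\E[e^{i\psi\hat n}\mid w_0]-\hat q(\psi)\big|\le CR^{-c}.
\end{equation}
If also $\sigma\ge1$, the multinomial version satisfies
\begin{equation}
\label{eq:refresh}
\E\big(\E[Y'\mid w_0]-\sigma^2\big)^2\le C\sigma^2R^{-c}.
\end{equation}
The constants depend only on $\eta$.
\end{theorem}

\begin{proof}
The choice of $\hat n$ depends on $w_0$ only through $(Y_n)$, so we may use Lemma~\ref{lem:mixture}. Each $\Gamma(n)$ has mean $\sigma^2\bar\rho(n)$ and variance at most $2\sigma^4/R$. Put $R_1=R^{1-\eta/4}$. By the inequalities of Chebyshev and Markov, outside an event of probability $CR^{-c}$ we have
\[
|v/\sigma^2-1|\le\eta/8,\qquad\frac1N\sum_{|n|<N}\frac{\Gamma(n)^2}{v^2}\le\frac1{R_1}.
\]
Then $v\le(2-\eta/4)\log R_1$, so Lemma~\ref{lem:levels} applies. We fix such a $\xi$.

Suppose the last doubling goes forwards; the other case is symmetric. Label the old half $1,\dots,N$ and the new half $N+1,\dots,2N$. The initial leaf $k$ is uniform on the old half. Given $k$, the log-weights have the law of $X$ tilted by $e^{X_k-v/2}$. We describe both versions by weights $W_l$, a mean weight $\bar W$ and a measure $\nu$.
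\begin{itemize}
\item In the slice version $W_l=\I[Y_l>s]$, where $s$ is $Y_k$ minus a standard exponential. Put $\bar W=\Pr(X_0>s)$, and let $\nu$ be the product of $e^{s-v/2}ds$ and the law of $X$.
\item In the multinomial version put $W_l=e^{Y_l-v/2}$ and $\bar W=1$, and let $\nu$ be the law of $X$.
\end{itemize}
In both cases the joint law of $k$ and the remaining variables is $N^{-1}W_k\,d\nu$. Since $e^{y-v/2}=\int\I[y>s]e^{s-v/2}ds$, Lemma~\ref{lem:levels} gives in both cases, for sums over either half,
\begin{equation}
\label{eq:weights}
\int\Big|\frac1N\sum_lg_l(W_l-\bar W)\Big|\,d\nu\le CR^{-c}.
\end{equation}

Let $m_0$ and $m_1$ be the average weights of the old and new halves. The last move overrides all earlier ones. It selects a given new leaf $l$ with probability $W_l/(N\max\{m_0,m_1\})$, and it is refused with probability $(m_0-m_1)_+/m_0$. Let $Z$ be the expectation of $e^{i\psi l}$ at the selected leaf, given $k$ and the weights. Let $\bar g$ be the plain average of $e^{i\psi l}$ over the new half. Then
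\[
m_0|Z-\bar g|\le\Big|\frac1N\sum_{l>N}e^{i\psi l}(W_l-\bar W)\Big|+2|m_0-\bar W|+2|m_1-\bar W|.
\]
The right side does not depend on $k$, and $\sum_{k\le N}N^{-1}W_k=m_0$. So \eqref{eq:weights} gives $\E|Z-\bar g|\le CR^{-c}$.

Now $\hat n=l-k$. The quantity $e^{-i\psi k}\bar g$ depends only on the doubling directions, which are independent of $w_0$, and its average over them is $\hat q(\psi)$. Jensen's inequality yields \eqref{eq:equi}.

For \eqref{eq:refresh}, let $\chi$ clip at $\pm B$, where $B\ge1$, and set $F(y)=e^{y-v/2}\chi((y-\sigma^2)/\sigma)$. Its derivative is at most $2Be^{y-v/2}$ in absolute value. Writing $F$ as the integral of its derivative, Lemma~\ref{lem:levels} gives
\[
\int\Big|\frac1N\sum_{l>N}F(Y_l)-\E F(X_0)\Big|\,d\nu\le CBR^{-c}.
\]
Since $\chi$ is odd and 1-Lipschitz, $|\E F(X_0)|=|\E\chi((X_0+v-\sigma^2)/\sigma)|\le|v-\sigma^2|/\sigma$. The mean of this bound over $\xi$ is at most $\sigma\sqrt{2/R}\le CR^{-c}$.

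Put $V=(Y'-\sigma^2)/\sigma$, and let $Z$ now be the conditional expectation of $\chi(V)$. As before, $m_0|Z|\le|\frac1N\sum_{l>N}F(Y_l)|+B|m_0-m_1|$, so $\E|Z|\le CBR^{-c}$. By invariance $Y'$ has the law of $X_0+v$, which gives $\E V^4\le C$. Removing the clipping,
\[
\E\big|\E[V\mid w_0]\big|\le CBR^{-c}+C/B.
\]
Take $B=R^{c/2}$ and interpolate between the first and fourth moments.
\end{proof}

\section{Asymptotic Evaluation}
\label{sec:evaluation}

We now restore the U-turn test and evaluate the full algorithm on targets whose trajectory lengths can be determined. All limits are as $D\to\infty$. The maximum depth may be anything between $\log_2D$ and $\sqrt D$; it serves only to bound the cost of exponentially rare iterations.

\subsection{Models and Step Sizes}

\paragraph{Two-band Gaussians:}
Let $S\to\infty$ with $S\le D^{1/4}$. We take $\lceil D/2\rceil$ \emph{slow} frequencies $\omega_d$ equal to $1/S$. The remaining \emph{stiff} frequencies lie in a fixed interval $[\omega_-,\omega_+]\subset(0,\infty)$. Their empirical distribution function is uniformly within $O(S^{-3/2})$ of a fixed distribution function with a bounded density $\varrho$. Thus $\kappa=\omega_D^2/\omega_1^2\asymp S^2$ and $K\asymp\sqrt\kappa\,D^{1/4}$.

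\paragraph{Overparameterized linear regression:}
Take a $\lfloor D/2\rfloor\times D$ design matrix $\mathbf X$ with independent $\N(0,1/D)$ entries, unit noise variance, and the vague prior $\N(0,S^2I)$. The posterior precision is $\mathbf X^T\mathbf X+S^{-2}I$, and the null space of $\mathbf X$ is the slow band. The extreme nonzero singular values of $\mathbf X$ converge to $1\pm2^{-1/2}$ (Bai and Yin, 1993). The spectral distribution function of $\mathbf X\mathbf X^T$ is within $O_P(D^{-1/2})$ of the Marchenko--Pastur law (G\"otze and Tikhomirov, 2004), and the prior shifts it by $S^{-2}$. So the centered posterior is a two-band Gaussian with probability tending to one.

\paragraph{Step sizes:}
A sequence of step sizes is \emph{non-resonant} if, for some integers $J$, the ratio $2^J\epsilon/S$ stays in a compact subset of $(\pi,2\pi)$. This excludes an arbitrarily small part of each octave, near the values at which NUTS is known to miss U-turns (Bou-Rabee and Oberd\"orster, 2024). In Sections~\ref{sec:lengths} and~\ref{sec:threshold} we assume non-resonance and
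\begin{equation}
\label{eq:b}
\frac{\epsilon^4\tr A^2}{64\log S}\to b\in(0,\infty).
\end{equation}
Then $\sigma^2\sim b\log S$, $\epsilon\asymp(\log S/D)^{1/4}$ and $2^J=O(\sqrt D)$.

\subsection{Trajectory Lengths and Energy Correlations}
\label{sec:lengths}

Large energy errors do not disturb the stopping rule. We show this by the concentration argument of Bou-Rabee and Oberd\"orster (2024) and Oberd\"orster (2025).

\begin{lemma}
\label{lem:depth}
With probability at least $1-e^{-cD}$, for large $D$, NUTS stops after exactly $J$ doublings and retains them all. Hence $G\sim2^J$.
\end{lemma}

\begin{proof}
For two states $n$ steps apart, put $t=n\epsilon$. The inner products in \eqref{eq:uturn}, divided by $t$, are
\[
\sum_d\frac{\sqrt{1-\beta_d^2}}{\omega_dt}\Big(\sin(n\phi_d)(\im z_d)^2\mp(1-\cos n\phi_d)\re z_d\im z_d\Big),
\]
with $z$ evaluated at the relevant end. All coefficients are at most one in absolute value. Under the invariant law $\mu$ from the proof of Lemma~\ref{lem:mixture}, the terms are independent and the sum has mean $\sum_d\sinc(\omega_dt)+O(D\epsilon^2)$, where $\sinc y=\sin(y)/y$. By Bernstein's inequality, a deviation of any fixed multiple of $D$ has $\mu$-probability at most $2e^{-cD}$.

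Since $\E_\mu[(dp/d\mu)^2]\le\prod_d(1-4\beta_d^2)^{-1/2}=D^{O(1)}$, the Cauchy--Schwarz inequality gives a bound of the same form under $p$. A union bound covers the $O(D)$ pairs of indices in $[-2^J,2^J]$.

For $t\le\sqrt S$ the mean divided by $D$ is at least $\frac12-\frac1{2\pi}-o(1)$, because $\sinc\ge-1/\pi$. For $t\ge\sqrt S$ it is $\frac12\sinc(t/S)+o(1)$. By non-resonance, subtrees of height less than $J$ have $t/S\le\pi-c$, and trees of height $J$ have $t/S\in[\pi+c,2\pi-c]$. So \eqref{eq:uturn} is first met by the whole tree of height $J$. The exceptional event adds at most $4^{\sqrt D}e^{-cD}$ to $G^2$.
\end{proof}

The energy errors decorrelate much sooner than the trajectory turns around. Let
\[
\rho(t)=\int\omega^4\cos(2\omega t)\varrho(\omega)\,d\omega\Big/\int\omega^4\varrho(\omega)\,d\omega.
\]
This function is square integrable and tends to zero, and $\sup_{t\ge t_0}\rho(t)<1$ for every $t_0>0$. We claim that
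\begin{equation}
\label{eq:rho}
\max_{|n|\le2^J}|\bar\rho(n)-\rho(n\epsilon)|=O(S^{-1/2}).
\end{equation}
The slow band carries a fraction $O(S^{-4})$ of $\sigma^2$. Replacing $\gamma_d$ by $\epsilon^4\omega_d^4/64$ and $\phi_d$ by $\epsilon\omega_d$ costs $O(S\epsilon^2)=O(\sqrt{\log S}/S)$. Replacing the sum by the integral costs $O(S\cdot S^{-3/2})$, by integration by parts. This proves \eqref{eq:rho}.

Since $\rho$ is band-limited, Parseval's identity gives $\epsilon\sum_{n\in\mathbb Z}\rho(n\epsilon)^2=\int\rho^2$ for small $\epsilon$. Also $N\epsilon\asymp S$ and $\gamma_d/\sigma^2=O(1/D)$. Hence \eqref{eq:R} gives
\begin{equation}
\label{eq:RS}
R\ge cS.
\end{equation}
Finally, Bernstein's inequality and a union bound show that, with probability at least $1-e^{-c\sqrt D}$,
\begin{equation}
\label{eq:Gamma}
\max_{|n|\le2^J}|\Gamma(n)/\sigma^2-\rho(n\epsilon)|\le D^{-1/4}+O(S^{-1/2}).
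\end{equation}

\subsection{The Freezing Threshold}
\label{sec:threshold}

\begin{theorem}
\label{thm:threshold}
Run either version of NUTS on a two-band Gaussian, with non-resonant step sizes that satisfy \eqref{eq:b}. Fix a run length $M$.
\begin{enumerate}
\item[(a)] The acceptance statistic is $h=\kappa^{-\min\{b/8,\,1\}+o(1)}$.
\item[(b)] If $b<2$, then $\ESS_M(f)\ge M/12$ for all $f\in\cF$ and all large $D$. For $f=|\nabla\cL|^2$, multinomial NUTS obeys the same bound, while slice NUTS has $\ESS_M(f)\to1$.
\item[(c)] If $b>2$, then $\hat n\epsilon\to0$ in probability, and $\ESS_M(f)\to1$ uniformly over $f\in\cF$.
\end{enumerate}
\end{theorem}

The transition at $b=2$ corresponds to $h=\kappa^{-1/4+o(1)}$. On both sides of it NUTS builds trajectories of duration about $\sqrt\kappa$. Beyond it, the selected state is only a vanishing time from the start.

\begin{proof}
(a) By Lemma~\ref{lem:depth}, $h=\sum_nq(n)\,\E\min\{1,e^{Y_n-Y_0}\}+O(e^{-cD})$. Given $\xi$, the variable $Y_0-Y_n$ is $\N(m,2m)$ with $m=\Gamma(0)-\Gamma(n)$. The conditional acceptance probability is therefore $\operatorname{erfc}(\sqrt m/2)$, as in Kennedy and Pendleton (1991). This is $e^{-(1+o(1))m/4}$ for large $m$.

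Fix $\eta>0$ and choose $t_1$ so that $|\rho(t)|\le\eta$ for $t\ge t_1$. Since $q(n)=|n|/(2N^2)$ for $|n|\le N$, the indices with $|n|\epsilon\le t_1$ have total mass $O(S^{-2})$. By \eqref{eq:Gamma}, the other indices contribute between $S^{-(1+\eta)b/4+o(1)}$ and $S^{-(1-\eta)b/4+o(1)}$. For $|n|\epsilon\le1/\sigma$ we have $m\le Cv(n\epsilon)^2=O(1)$ on the event \eqref{eq:Gamma}, so these indices contribute at least $c(\sigma S)^{-2}$. Letting $\eta\to0$ gives $h=S^{-\min\{b/4,2\}+o(1)}$.

(b) By \eqref{eq:RS}, Theorem~\ref{thm:equi} applies with $R\to\infty$. NUTS agrees with the depth-$J$ move outside an event of probability $e^{-cD}$. So \eqref{eq:equi} holds for NUTS with right side $o(1)$. By the fourth moment bound on $(Y'-\sigma^2)/\sigma$, \eqref{eq:refresh} holds for multinomial NUTS with right side $o(\sigma^2)$.

For a stiff coordinate, \eqref{eq:qhat} shows that $\hat q(\phi_d)$ and $\hat q(2\phi_d)$ are $O(S^{-2})$. For a slow coordinate $N\phi_d\in(\pi/2,\pi)$, so
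\[
|\hat q(\phi_d)|\le8/\pi^2+o(1)<5/6,\qquad|\hat q(2\phi_d)|\le4/\pi^2+o(1)<2/3.
\]
Lemma~\ref{lem:fast} in the appendix now gives the claim for $\cF$.

It remains to treat $Q$, which is a multiple of $|\nabla\cL|^2$ and has variance $U/2\sim2\sigma^2$. Write $Q=\Omega-Y$, where $\Omega=\frac12\sum_d\beta_d|z_d|^2$ is conserved along the trajectory. We have $\E[\Omega\mid\theta]=Q/2+\text{const}$. For multinomial NUTS, \eqref{eq:refresh} then gives $\E[Q'\mid\theta]=Q/2+\text{const}+o(\sigma)$ in $L^2$. The bound follows from \eqref{eq:eigen} in the appendix with $\lambda=1/2$. For slice NUTS, \eqref{eq:slice} gives $\E(Q'-Q)^2/\V[Q]\to0$, so $\ESS_M(Q)\to1$.

(c) We show that no state away from the start has enough weight. Given $\xi$, the sequence $X_n$ consists of the values at times $n\epsilon$ of a smooth stationary Gaussian process with frequencies $2\phi_d/\epsilon\le\pi\omega_+$. By Rice's formula (Leadbetter et al., 1983, Chapter~7), its expected number of upcrossings of a level $y$ per unit time is at most $\frac12\omega_+e^{-y^2/(2v)}$. So for $y\ge0$,
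\[
\Pr\Big(\max_{|n|\epsilon\le t}X_n>y\ \Big|\ \xi\Big)\le(1+\omega_+t)\,e^{-y^2/(2v)}.
\]
The maximum over $|n|\le2^J$ is thus at most $(\sqrt{2/b}+o_P(1))\sigma^2$. The maximum over a bounded time interval is $O_P(\sigma)$.

Fix $t_0>0$, and choose $t_1>t_0$ with $\sup_{t\ge t_1}\rho(t)<1-\sqrt{2/b}$. Apply $Y_n=X_n+\Gamma(n)$ and \eqref{eq:Gamma} separately to times in $[t_0,t_1]$ and to times beyond $t_1$. For some $\eta>0$, with probability tending to one,
\[
Y_n\le(1-\eta)\sigma^2\qquad\text{whenever }t_0/\epsilon\le|n|\le2^J.
\]
But the selected state has law $p$, so $Y_{\hat n}$ has the law of $Y_0$, and $Y_{\hat n}/\sigma^2\to1$ in probability. With Lemma~\ref{lem:depth}, this gives $\Pr(|\hat n|\epsilon\ge t_0)\to0$. By \eqref{eq:speed} and uniform integrability, $\E(f'-f)^2\to0$ uniformly over $\cF$, and so $\ESS_M(f)\to1$.
\end{proof}

\subsection{Comparing the Best Tunings}

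\begin{corollary}
\label{cor:main}
Consider two-band Gaussians with $\log\kappa\asymp\log D$.
\begin{enumerate}
\item[(a)] The least $\Cost$ of HMC is of order $\sqrt\kappa\,D^{1/4}$. The least $\Cost$ of either version of NUTS is of order $\sqrt\kappa\,(D/\log D)^{1/4}$. It is attained, up to a constant, at non-resonant step sizes, and no trajectory sampler has a smaller order.
\item[(b)] Along any non-resonant step sizes at which NUTS attains this order, $h\le D^{-c}$ for some $c>0$ and all large $D$.
\item[(c)] Multinomial NUTS attains the same order for $\Cost^+$. Slice NUTS has $\Cost^+\ge c\sqrt\kappa\,D^{1/4}$ at every stable step size.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\epsilon=\frac{3\pi}2S\,2^{-J}$, with $J$ chosen so that the ratio in \eqref{eq:b} lies in $(\frac1{16},1]$. Passing to subsequences, we may assume that the ratio converges. Theorem~\ref{thm:threshold}(b) with $M=48$ and Lemma~\ref{lem:depth} give a cost of order $2^J\asymp S(D/\log S)^{1/4}$. The remaining claims in (a) and (c) follow from Theorem~\ref{thm:lower}, since $\log K\asymp\log D$.

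For (b), Theorem~\ref{thm:lower}(b) confines the ratio in \eqref{eq:b} to a compact subset of $(0,\infty)$. Apply Theorem~\ref{thm:threshold}(a) along subsequences.
\end{proof}

\section{Discussion}

We have shown that, on Gaussian targets, replacing a single accept/reject step by a choice among the states of a trajectory can save a factor of order $(\log K)^{1/4}$ and no more. NUTS realizes this saving on two-band targets whose condition number is a power of $D$. At non-resonant step sizes it does so only when HMC would reject nearly all of its states, so no positive constant plays the role of 0.651 there. Theorem~\ref{thm:lower}(b) also covers windowed HMC. For a fixed step size, and in our cost measure, it rules out an asymptotic exponent such as the $7/32$ fitted by Neal (1994).

Hoffman and Gelman (2011) found the slice variable slightly helpful, while Betancourt (2017) reports an improvement from removing it. In our setting the two versions have the same threshold and the same order of cost for coordinate means and variances. They differ because the slice lets the energy change by only $O(1)$ along the selected move. On a Gaussian this makes $|\nabla\cL|^2$ slow, even while every $x_d$ and $x_d^2$ decorrelates quickly. A diagnostic that examines one coordinate at a time would miss this.

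These results have limits. The factor $(\log K)^{1/4}$ grows slowly, and we do not claim that it accounts for the speed-ups in any finite experiment. Our upper bounds concern runs of fixed length from equilibrium; they are not bounds on burn-in or on the spectral gap. They assume an identity mass matrix, and so describe ill-conditioning that preconditioning has not removed. Energy errors at the optimal step size are of order $\log\kappa$, so a fixed $\Delta_{\max}$ would eventually interfere. On targets with varying curvature, a larger step may also make the integrator unstable, which is a separate reason to keep $\delta$ high.

Propositions~\ref{prop:budget} and~\ref{prop:cosh} do not need a Gaussian target, and Lemma~\ref{lem:levels} needs only Gaussian energy errors. We therefore expect a similar threshold for smooth product targets whose energy errors decorrelate, but we have not proved it.

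\appendix
\section{Bounding Effective Sample Size}

Here $\|\cdot\|$ is the $L^2$ norm in equilibrium, and $P$ is the transition operator of the chain of positions.

\begin{lemma}
\label{lem:slow}
For a reversible chain, if $\ESS_M(f)\ge4$ and $\V[f-g]\le\V[f]/64$, then $M\,\E(g'-g)^2\ge\V[f]/16$.
\end{lemma}

\begin{proof}
Center $f$ and $g$. The spectral theorem and the inequality $1-\lambda^s\le s(1-\lambda)$ on $[-1,1]$ give $\|g(\theta^m)-g(\theta^1)\|\le\sqrt M\|g'-g\|$ for $m\le M$. Hence
\[
\textstyle\frac12\|f\|\le\big\|f(\theta^1)-\frac1M\sum_mf(\theta^m)\big\|\le2\|f-g\|+\sqrt M\|g'-g\|,
\]
and $2\|f-g\|\le\frac14\|f\|$.
\end{proof}

In the other direction, suppose $f$ has mean zero and variance one, and $\|Pf-\lambda f\|\le\eta$ with $|\lambda|\le5/6$. Since $P$ is a contraction, the autocorrelation of $f$ at lag $s$ is within $s\eta$ of $\lambda^s$. Therefore
\begin{equation}
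\label{eq:eigen}
M/\ESS_M(f)\le1+2\sum_{s=1}^{M-1}(|\lambda|^s+s\eta)\le11+M^2\eta.
\end{equation}

\begin{lemma}
\label{lem:fast}
Consider a trajectory sampler on a Gaussian with $\epsilon\omega_D\le1$. Let $q$ be a symmetric law on the integers with $|\hat q(\phi_d)|\le5/6$ and $|\hat q(2\phi_d)|\le2/3$ for all $d$. Suppose that $\E|\E[e^{i\psi\hat n}\mid w_0]-\hat q(\psi)|\le\eta$ for all $\psi$. Then $M/\ESS_M(f)\le11+CM^2\eta^{1/4}$ for all $f\in\cF$.
\end{lemma}

\begin{proof}
We drop the index $d$. Since $z'=e^{-i\hat n\phi}z$ and the moments of $z$ are bounded, H\"older's inequality gives
\[
\E[z'\mid w_0]=\hat q(\phi)z,\qquad\E[z'^2\mid w_0]=\hat q(2\phi)z^2,
\]
up to errors of norm $C\eta^{1/4}$. Now $x=\sqrt{1+\beta}\re z$ and $x^2=\frac12(1+\beta)(|z|^2+\re z^2)$, and $|z|$ is conserved. Averaging over the momentum gives
\[
Px=\hat q(\phi)x,\qquad P(x^2-1)=\tfrac12(1+\hat q(2\phi))(x^2-1),
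\]
up to errors of the same order. The constant term is determined because $P$ preserves means. Apply \eqref{eq:eigen}.
\end{proof}

\paragraph{The upper bound for HMC:}
Take $\epsilon^4\tr A^2=\eta_0\le1$, and let $L$ be uniform on $\{1,\dots,L_{\max}\}$ with $L_{\max}=\lceil8/(\epsilon\omega_1)\rceil$. The law $q$ of the signed $L$ has $|\hat q(\psi)|\le1/(L_{\max}\sin(\psi/2))\le1/4$ for $\psi=\phi_d$ and $\psi=2\phi_d$. Lemma~\ref{lem:mixture} gives $\E[H_L-H_0]\le2\sigma^2$. By Pinsker's inequality, the rejection probability is at most $\sigma\le\sqrt{\eta_0}$. So Lemma~\ref{lem:fast} applies with $\eta=2\sqrt{\eta_0}$. If $\eta_0$ is a small absolute constant, then $\ESS_{48}(f)\ge4$ on $\cF$, and $\Cost\le48L_{\max}\le CK$. This completes the proof of Theorem~\ref{thm:lower}(a).

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item S. Apers, S. Gribling and D. Szil\'agyi. Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. arXiv:2209.12771, 2022.
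\item Z. D. Bai and Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Annals of Probability}, 21, 1993.
\item A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli}, 19, 2013.
\item M. Betancourt. A conceptual introduction to Hamiltonian Monte Carlo. arXiv:1701.02434, 2017.
\item N. Bou-Rabee and S. Oberd\"orster. Mixing of the No-U-Turn Sampler and the geometry of Gaussian concentration. arXiv:2410.06978, 2024.
\item S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28, 2018.
\item B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 24, 1981.
\item F. G\"otze and A. Tikhomirov. Rate of convergence in probability to the Marchenko--Pastur law. \emph{Bernoulli}, 10, 2004.
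\item S. Gruffaz, K. Kim, F. Guehtar, H. Duval-Decaix and P. Trautmann. A theoretical comparison of No-U-Turn Sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640, 2026.
\item M. D. Hoffman and A. Gelman. The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo. arXiv:1111.4246, 2011.
\item A. D. Kennedy and B. Pendleton. Acceptances and autocorrelations in hybrid Monte Carlo. \emph{Nuclear Physics B (Proc.\ Suppl.)}, 20, 1991.
\item I. Langmore, M. Dikovsky, S. Geraedts, P. Norgaard and R. von Behren. A condition number for Hamiltonian Monte Carlo. arXiv:1905.09813, 2019.
\item M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\item R. M. Neal. An improved acceptance procedure for the hybrid Monte Carlo algorithm. \emph{Journal of Computational Physics}, 111, 1994. arXiv:hep-lat/9208011.
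\item S. Oberd\"orster. On accelerated mixing of the No-U-turn Sampler. arXiv:2507.13259, 2025.
\item F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174, 2024.
\end{list}

\end{document}
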